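# The Price of Heterogeneity in Shared Low-Rank Adaptation Is Linear in the Tail Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized Reinforcement Learning from Human Feedback (RLHF) can save data by sharing one Low-Rank Adaptation (LoRA) factor among $N$ users. However, the users' stacked parameter updates are only approximately of low rank. Let $b$ be their energy per user outside the best rank-$k$ approximation. For Lipschitz and smooth rewards, Liu et al. (2025) state a bound on the averaged value gap with a bias of order $b^{1/4}$, and a bias–variance argument suggests $b^{1/2}$. In this paper, we show that the correct order is $b$. With $n$ comparisons and $p=k(d_1/N+d_2)$ adapter parameters per user, the minimax averaged gap is

$$\sqrt{\frac pn\log\Big(2+\frac np\Big)}\;+\;b\;+\;\Big(\frac bn\Big)^{1/4}$$

up to constants, whenever this is below both one and the full fine-tuning rate. We prove a lower bound for each term, including the logarithm, and give a matching algorithm that needs no diversity condition. We also construct an instance on which likelihood maximization loses order $b^{1/2}$ for every choice of rank, residual budget and norm bound.

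## 1 Introduction

Language models are commonly aligned by fitting a reward model to human comparisons. People disagree, so a single reward model can serve many of them poorly. Yet few individuals provide enough comparisons to train a model of their own.

Liu et al. (2025) address this with `P-ShareLoRA`. User $i$ receives the update $\mathbf B\mathbf W_i\in\mathbb R^{d_1\times d_2}$, where the rank-$k$ factor $\mathbf B$ is common to all users. Their theory is general in two ways. The reward may be any Lipschitz and smooth function of the parameters, and the true updates need not share a factor exactly. Up to logarithms, their bound on the averaged value gap is

$$\sqrt{\frac{p}{n\nu}}+\frac{b^{1/4}}{\sqrt\nu},\qquad p=k\Big(\frac{d_1}N+d_2\Big),\qquad b=\frac{\Sigma_{\rm tail}}N. \tag{1}$$

Here $\nu\le 1/k$ is a diversity parameter, and $\Sigma_{\rm tail}$ is the sum of the squared singular values beyond the $k$-th.

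The second term decides how different the users may be before sharing stops being useful. By (1), accuracy $\epsilon$ is guaranteed only when $b\lesssim\epsilon^4$. Discarding the tail changes a typical reward by up to $\sqrt b$, so one might expect the true limit to be $b\asymp\epsilon^2$. We show that it is $b\asymp\epsilon$. Our contributions are as follows.

- **A lower bound for every algorithm (Theorem 1).** The parameter count $p$ and its logarithmic factor cannot be improved. The tail costs at least $b+(b/n)^{1/4}$, until the rate of full fine-tuning is reached. This remains true when $\nu$ is within a constant of its largest possible value.

- **A matching algorithm (Theorem 2).** `Tangent-ShareLoRA` attains the lower bound up to an absolute constant, including the dependence on the Lipschitz and smoothness constants. It adds a linearized dense residual to each adapter and aggregates users through signed square roots of log-likelihood ratios. Its guarantee does not involve $\nu$.

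- **A separation from likelihood maximization (Theorem 3).** On one instance, maximum likelihood has gap $\Omega(\sqrt b)$ however its rank, residual budget and norm bound are tuned. A sharper analysis of `P-ShareLoRA` therefore cannot reach the optimal rate.

Liu et al. derive (1) from guarantees for subspace recovery and for individual users. Proposition 1 shows that those two guarantees need an additional assumption. Our proofs do not use them.

## 2 Related Works

**Reinforcement Learning from Human Feedback.** Zhu et al. (2023) and Zhan et al. (2023) prove upper and lower bounds for pessimistic learning with one reward function. We use the concentrability coefficient and pessimism argument of the latter. Zhong et al. (2024) and Park et al. (2024) study personalized linear heads on an exactly shared representation, and Kang (2026) studies when user diversity is necessary. The closest work is Liu et al. (2025). We know of no earlier lower bound for its reward class.

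**Shared representations and LoRA.** Niu et al. (2024) and Cai et al. (2026) obtain sharp subspace-estimation rates for linear and generalized linear models under exact sharing. The latter list approximate and nonlinear sharing as open directions. Chua et al. (2021), Duan and Wang (2023) and Tian et al. (2025) allow task-specific deviations. In the last two, the resulting error is first order in the size of the deviation, which corresponds to $\sqrt b$ here. Remark 3 explains the difference. Magakyan et al. (2026) analyze collaborative LoRA in a linear model.

**Techniques.** Replacing a smooth model by its tangent is standard in the study of lazy training (Jacot et al., 2018; Chizat et al., 2019), and Chua et al. (2021) use approximate linearity to analyze fine-tuning. Our confidence set follows the idea of comparing candidates through an odd function of loss differences (Audibert and Catoni, 2011; Baraud et al., 2017). We apply that function per user rather than per observation. The lower bounds use Assouad's method and smooth bumps (Tsybakov, 2009). Birgé and Massart (1993) showed that minimum contrast estimators can be suboptimal on rich classes, and this is one of the two mechanisms in Theorem 3.

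## 3 Problem Formulation

**Notation.** We write $\sigma_j$ for the $j$-th largest singular value, $\mathbf E_{jl}$ for the matrix units, and $D=d_1d_2$. The symbols $c,C$ denote positive absolute constants that may change from line to line.

**Markov decision processes and preferences.** We work in a known tabular, finite-horizon MDP. The value of a policy $\pi$ under a trajectory reward $r$ is $J(\pi;r)=\mathbb E_{\tau\sim\pi}\,r(\tau)$. Rewards belong to a known family $r_\Theta$, $\Theta\in\mathbb R^{d_1\times d_2}$. For a pair $z=(\tau_0,\tau_1)$, put

$$f_\Theta(z)=r_\Theta(\tau_0)-r_\Theta(\tau_1).$$

User $i$ has parameter $\Theta_i^\star$ and provides $n$ comparisons $(z_{ij},o_{ij})$, all independent. They follow the Bradley–Terry–Luce model:

$$z_{ij}\sim\mu=\mu_0\otimes\mu_1,\qquad \mathbb P(o_{ij}=1\mid z_{ij})=\Phi\big(f_{\Theta_i^\star}(z_{ij})\big),\qquad \Phi(t)=\frac1{1+e^{-t}}.$$

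The log loss is $\ell(f,o)=\log(1+e^f)-of$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$.

**Personalized reward functions.** We use the regularity assumption of Liu et al. (2025). The initialization is translated to zero, and the parameter radius and reward bound are set to one.

**Assumption 1.** For every trajectory $\tau$ and every $\|\Theta\|_F\le1$,

$$|r_\Theta(\tau)|\le1,\qquad \|\nabla r_\Theta(\tau)\|_F\le L_1,\qquad \|\nabla^2r_\Theta(\tau)\|_{\rm op}\le L_2.$$

We take $1\le L_1^2\le L_2$. The second inequality costs only a constant, because the first and third bounds already force the gradient norm to be at most $3\sqrt{L_2}$.

**Approximately shared adaptation.** Let $\boldsymbol\Theta=[\Theta_1,\dots,\Theta_N]\in\mathbb R^{d_1\times Nd_2}$. For $1\le k\le\min\{d_1,Nd_2\}$ and $b\in[0,1]$, define

$$\mathcal S(k,b)=\Big\{\boldsymbol\Theta:\ \max_i\|\Theta_i\|_F\le1,\ \ \sum_{j>k}\sigma_j^2(\boldsymbol\Theta)\le Nb\Big\}.$$

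We assume $\boldsymbol\Theta^\star\in\mathcal S(k,b)$. `P-ShareLoRA` maximizes the likelihood over $\mathcal S(k,0)$ and then acts pessimistically over a ball around each estimate.

Given target policies $\pi_{i,\rm tar}$, the objective is to minimize

$$\mathrm{Gap}=\frac1N\sum_{i=1}^N\Big(J(\pi_{i,\rm tar};r_{\Theta_i^\star})-J(\hat\pi_i;r_{\Theta_i^\star})\Big).$$

## 4 Algorithm Design and Analysis

### 4.1 Algorithm: `Tangent-ShareLoRA`

Put $\eta=\sqrt{p/n}/L_1$. Let $\mathcal A$ be a maximal subset of $\mathcal S(k,0)$ whose pairwise Frobenius distances exceed $\eta\sqrt N$. We call its elements *anchors*. For $A,E\in\mathbb R^{d_1\times d_2}$, define the tangent model

$$f_{A,E}(z)=\mathrm{clip}_{[-2,2]}\big(f_A(z)+\langle\nabla f_A(z),E\rangle\big).$$

Assign to each $\boldsymbol\Theta\in\mathcal S(k,b)$ a nearest anchor $[A_1,\dots,A_N]$, and set $\tilde f_{\boldsymbol\Theta,i}=f_{A_i,\Theta_i-A_i}$. The shared low-rank part thus enters nonlinearly, while the dense residual enters only through the tangent.

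> **Algorithm 1** (`Tangent-ShareLoRA`). **Input:** the comparisons, $k$, $b$, $L_1$, a tolerance $\zeta$, and reference policies $\mu_{i,\rm ref}$.
>
> 1. For $\boldsymbol\Theta\in\mathcal S(k,b)$, let $\hat L_i(\boldsymbol\Theta)=\frac1n\sum_j\ell\big(\tilde f_{\boldsymbol\Theta,i}(z_{ij}),o_{ij}\big)$.
> 2. With $\psi(t)=\mathrm{sign}(t)\sqrt{|t|}$, let
> $$T(\boldsymbol\Theta,\boldsymbol\Theta')=\frac1N\sum_i\psi\big(\hat L_i(\boldsymbol\Theta)-\hat L_i(\boldsymbol\Theta')\big).$$
> 3. Let $\mathcal R$ consist of the $\boldsymbol\Theta\in\mathcal S(k,b)$ with $T(\boldsymbol\Theta,\boldsymbol\Theta')\le\zeta$ for all $\boldsymbol\Theta'\in\mathcal S(k,b)$.
> 4. **Output** policies $\hat{\boldsymbol\pi}$ maximizing $\inf_{\boldsymbol\Theta\in\mathcal R}V(\boldsymbol\pi,\boldsymbol\Theta)$, where
> $$V(\boldsymbol\pi,\boldsymbol\Theta)=\frac1N\sum_i\big(J(\pi_i;r_{\Theta_i})-J(\mu_{i,\rm ref};r_{\Theta_i})\big).$$

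The square root handles users with unequal residuals. If user $i$ has residual energy $b_i$, linearization costs that user order $b_i$. Summing log losses would control the error by $(N^{-1}\sum_ib_i^2)^{1/2}$, which can be as large as $\sqrt b$. Signed roots control it by $N^{-1}\sum_ib_i$.

### 4.2 Definitions

**Definition 1** (Concentrability; Zhan et al., 2023). The targets have concentrability $C_r\ge1$ if, for every $i$ and every $\|\Theta\|_F\le1$,

$$\mathbb E_{z\sim\pi_{i,\rm tar}\otimes\mu_{i,\rm ref}}\big[f_{\Theta_i^\star}(z)-f_\Theta(z)\big]\le C_r\|f_{\Theta_i^\star}-f_\Theta\|_\mu.$$

**Definition 2** (Diversity; Liu et al., 2025). Let $\nu=\sigma_k^2(\boldsymbol\Theta^\star)/N$. The norm constraint implies $\nu\le1/k$.

**Definition 3** (Rate). Let $\omega(t)=\min\{L_2t,L_1\sqrt t\}$, and let $\mathcal E=\mathcal E_1+\mathcal E_2+\mathcal E_3$, where

$$\mathcal E_1=\sqrt{\frac pn\log\Big(2+\frac{L_1n}p\Big)},\qquad \mathcal E_2=\omega(b),\qquad \mathcal E_3=\Big(\frac{L_1^2b}n\Big)^{1/4}.$$

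### 4.3 Main Results

We begin with the lower bound.

**Theorem 1** (Lower bound on the averaged gap). *For all parameters as in Section 3, there is a model satisfying Assumption 1, in which every policy has concentrability $1$, such that every algorithm has*

$$\sup_{\boldsymbol\Theta^\star\in\mathcal S(k,b)}\mathbb E\,\mathrm{Gap}\ \ge\ c\min\Big\{1,\sqrt{D/n},\,\mathcal E\Big\}$$

*against the optimal policies. If $N\ge k$, $d_1\ge2k$ and $d_2\ge2$, the supremum may be restricted to instances with $\nu\ge1/(8k)$.*

The proof is in Appendix B. The next result shows that the bound is attained.

**Theorem 2** (Matching upper bound). *Suppose Assumption 1 holds. For $\delta\in(0,1]$, run Algorithm 1 with $\zeta=C_1\big(\mathcal E+\sqrt{\log(1/\delta)/(Nn)}\big)$, where $C_1$ is a suitable absolute constant. With probability at least $1-\delta$, for all targets of concentrability $C_r$,*

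$$\mathrm{Gap}\le C\,C_r\Big(\mathcal E+\sqrt{\frac{\log(1/\delta)}{Nn}}\Big).$$

*With $\delta=\min\{1,\sqrt{p/n}\}$, this gives $\mathbb E\,\mathrm{Gap}\le C\,C_r\,\mathcal E$.*

The proof is in Appendix C.

**Proof Sketch.** Take $L_1=L_2=1$. A residual of norm $\sqrt b$ changes the reward in two ways. Its first-order effect has size up to $\sqrt b$, but it lies in a norm-bounded linear class. It can therefore be learned at the dimension-free rate $(b/n)^{1/4}$. The remainder has size $O(b)$, and the algorithm treats it as bias.

No algorithm can do better on the remainder. A ball of radius $\sqrt b$ holds $2^D$ disjoint smooth bumps of height $cb$, which can encode $D$ arbitrary preferences. Learning these is as hard as full fine-tuning.

**Remark 1** (Minimax rate). At constant concentrability, the two theorems identify the minimax gap as $\mathcal E$ whenever $\mathcal E\le\min\{1,\sqrt{D/n}\}$. Otherwise it is $\min\{1,\sqrt{D/n}\}$ up to a logarithmic factor. To see this, apply Theorem 2 with $k=\min\{d_1,Nd_2\}$ and $b=0$, for which $D\le p\le2D$.

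**Remark 2** (Sample complexity). Let $L_1=L_2=C_r=1$ and let $\epsilon$ be small. If $b\le c\epsilon$, then

$$n\asymp\frac{k(d_1/N+d_2)}{\epsilon^2}\log\frac1\epsilon+\frac b{\epsilon^4}$$

comparisons per user suffice for gap $\epsilon$. This many are also necessary, unless the expression exceeds the order of $D/\epsilon^2$. If $b\ge C\epsilon$, every algorithm needs $n\gtrsim D/\epsilon^2$. The benefit of sharing is therefore lost within a constant-factor window around $b=\epsilon$.

For example, if the tail energy at rank $k$ decays as $k^{-\alpha}$, a rank of order $\epsilon^{-1/\alpha}$ brings the bias down to $\epsilon$. The bound (1) asks for at least $\epsilon^{-4/\alpha}$.

**Remark 3** (Role of the assumptions). The improvement over $\sqrt b$ uses the pointwise bounds in Assumption 1. Isotropic linear models have $L_1^2\asymp D$, and then $\mathcal E_3\gtrsim\min\{\sqrt b,\sqrt{D/n}\}$. So there is no conflict with the first-order rates known for those models.

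Bounds on higher derivatives cannot raise the exponent of $b$ above one. For $n\le D$ and $bN\ge1$, apply Step 2 of Appendix B, with bumps of constant radius, to only $\lfloor bN\rfloor$ users, and give the others parameter zero. The gap is $\Omega(b)$, and the derivatives of each fixed order are bounded independently of the dimension.

Next we show that tuning the likelihood estimator is not enough. Given an integer $K\ge0$, a budget $b'\ge0$ and a radius $B'\in[0,1]$, a *likelihood fit* is any maximizer $\hat{\boldsymbol\Theta}$ of the likelihood subject to

$$\max_i\|\Theta_i\|_F\le B',\qquad\sum_{j>K}\sigma_j^2(\boldsymbol\Theta)\le Nb'.$$

This includes shared LoRA of any rank, the correctly specified class, and full fine-tuning. We say that policies *follow* the fit if $J(\hat\pi_i;r_{\hat\Theta_i})\ge J(\mu_{i,\rm ref};r_{\hat\Theta_i})$ for every $i$. Greedy policies do so. So do the pessimistic policies of `P-ShareLoRA`, for any confidence radius, because the reference policy has pessimistic value zero.

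**Theorem 3** (Suboptimality of likelihood maximization). *Let $d_1=d_2=d\ge2$, $L_1=L_2=1$, $n\le d^2$ and $C\log(2N)/n\le b\le1/2$. There is a model satisfying Assumption 1, with concentrability $1$, and an instance $\boldsymbol\Theta^\star\in\mathcal S(1,b)$ with $\nu\ge1/4$, for which the following holds with probability at least $1/2$. Simultaneously for all $(K,b',B')$, all likelihood fits and all policies that follow them,*

$$\mathrm{Gap}\ge c\sqrt b$$

*against the optimal policies.*

The proof is in Appendix D. Since the event is common to all $(K,b',B')$, choosing them by validation does not help.

**Remark 4** (Size of the separation). Take $k=1$, $N\le d$, $n=d^2$ and $b=d^{-1/2}$. The bound (1) is of order $d^{-1/8}$. Likelihood fits lose $\Omega(d^{-1/4})$ on the instance of Theorem 3. The minimax gap is $\Theta(d^{-1/2}\sqrt{\log d})$.

Finally, the averaged guarantee cannot be upgraded to an individual or subspace guarantee under the same assumptions.

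**Proposition 1** (Individual gap and subspace recovery). *Let $k=1$ and $d_2=2$. There is a linear model with $L_1=C_r=1$ in which, over instances with $b=0$ and $\nu=1$:*

1. *for $n=d_1^2$ and every $N$, every algorithm has worst-case expected gap at least $\frac14\sqrt{d_1/n}$ for user $N$;*
2. *for all $n$ and $N$, every estimate of the shared direction has worst-case expected squared sine error at least $1-1/d_1$.*

For $N=d_1$, the individual bound of Liu et al. (2025) would give $O(\sqrt{\log(d_1)/n})$. Their subspace bound would tend to zero with $n$. Thus neither holds with dimension-free constants. Their argument bounds parameter error by prediction error through the mean value theorem, and that step requires identifiability.

## 5 Conclusion

We determined the minimax averaged value gap for approximately shared LoRA with Lipschitz and smooth rewards. The parameter count of Liu et al. (2025) is optimal, the diversity factor can be removed, and the exponent of the bias improves from $1/4$ to $1$ but no further. Reaching that exponent requires a change of estimator.

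The results are statistical. Algorithm 1 uses a known bound on the tail and is not computationally efficient. The hard reward models are explicit constructions rather than standard architectures. We do not claim that the dependence on a large concentrability coefficient is optimal.

## References

- J.-Y. Audibert and O. Catoni (2011). Robust linear least squares regression. *Ann. Statist.*
- Y. Baraud, L. Birgé and M. Sart (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.*
- P. Bartlett, O. Bousquet and S. Mendelson (2005). Local Rademacher complexities. *Ann. Statist.*
- L. Birgé and P. Massart (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields.*
- T. Cai, A. Chakraborty and S. Kpotufe (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
- L. Chizat, E. Oyallon and F. Bach (2019). On lazy training in differentiable programming. *NeurIPS.*
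- K. Chua, Q. Lei and J. D. Lee (2021). How fine-tuning allows for effective meta-learning. *NeurIPS.*
- Y. Duan and K. Wang (2023). Adaptive and robust multi-task learning. *Ann. Statist.*
- D. Dubhashi and D. Ranjan (1998). Balls and bins: a study in negative dependence. *Random Structures Algorithms.*
- A. Jacot, F. Gabriel and C. Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS.*
- E. H. Kang (2026). Personalized alignment revisited: the necessity and sufficiency of user diversity. arXiv:2605.09119.
- R. Liu, P. Wang, D. Li, C. Shen and J. Yang (2025). A shared low-rank adaptation approach to personalized RLHF. arXiv:2503.19201.
- G. Magakyan, A. Reisizadeh, C. Park, P. Parrilo and A. Ozdaglar (2026). Collaborative and efficient fine-tuning: leveraging task similarity. arXiv:2602.07218.
- X. Niu, L. Su, J. Xu and P. Yang (2024). Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.
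- C. Park, M. Liu, D. Kong, K. Zhang and A. Ozdaglar (2024). RLHF from heterogeneous feedback via personalization and preference aggregation. arXiv preprint.
- Y. Tian, Y. Gu and Y. Feng (2025). Learning from similar linear representations: adaptivity, minimaxity, and robustness. *JMLR.*
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation.* Springer.
- W. Zhan, M. Uehara, N. Kallus, J. D. Lee and W. Sun (2023). Provable offline preference-based reinforcement learning. arXiv preprint.
- H. Zhong, Z. Deng, W. Su, Z. S. Wu and L. Zhang (2024). Provable multi-party reinforcement learning with diverse human feedback. arXiv preprint.
- B. Zhu, M. Jordan and J. Jiao (2023). Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML.*

# Supplementary Materials

## A Deferred Definitions and Preliminary Lemmas

All our examples have the following form.

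**Definition 4** (Two-response model). The horizon is one, and a prompt $x$ is drawn from a fixed distribution on a finite set. Response $0$ has reward zero, and response $1$ has reward $r_\Theta(x)$. The distribution $\mu_0$ always uses response $1$, while $\mu_1$ and the reference policies always use response $0$.

In this model a comparison amounts to a prompt $x$ and a Bernoulli label with mean $\Phi(r_\Theta(x))$. By Cauchy–Schwarz, every policy has concentrability $1$.

**Lemma 1.** *For $f,f^\star\in[-2,2]$ and $v=f-f^\star$,*

$$\ell(f,o)-\ell(f^\star,o)=-\big(o-\Phi(f^\star)\big)v+\mathrm{kl}(f^\star,f),\qquad \frac{v^2}{20}\le\mathrm{kl}(f^\star,f)\le\frac{v^2}8,$$

*where $\mathrm{kl}$ is the Kullback–Leibler divergence between the two label distributions. Moreover, $\ell(\cdot,o)$ is $1$-Lipschitz.*

*Proof.* Apply Taylor's theorem, using $\partial_f\ell=\Phi(f)-o$ and $1/10\le\Phi'\le1/4$ on $[-2,2]$. ∎

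**Lemma 2** (Assouad's argument). *Consider a two-response model with prompts uniform on $[q]$. Form disjoint groups of at most $g$ users. Give each group an independent uniform $s\in\{\pm1\}^q$, and let its members have rewards $\epsilon s_x$. Any remaining users have fixed rewards. If $\epsilon\le1$ and $\epsilon^2\le q/(gn)$, then under every algorithm each grouped user has expected gap at least $\epsilon/4$.*

*Proof.* Fix a group and a prompt $x$, and condition on all other signs. By Lemma 1, the laws of the data under $s_x=1$ and $s_x=-1$ have divergence at most $(gn/q)(2\epsilon)^2/8\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence each member's policy gives the wrong response at $x$ with average probability at least $1/4$. A wrong response costs $\epsilon$. Averaging over $x$ proves the claim. ∎

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put $C_0=2\|\chi'\|_\infty+4\|\chi''\|_\infty\ge1$. Direct differentiation shows that, in any dimension, $\Theta\mapsto\chi(\|\Theta-Z\|_F^2/h^2)$ has gradient norm at most $C_0/h$ and Hessian norm at most $C_0/h^2$.

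**Lemma 3** (Encoding signs by bumps). *Let $\mathcal B$ be a ball of radius $\rho$ in an $a$-dimensional subspace of $\mathbb R^{d_1\times d_2}$. Suppose $q$ is an integer with $1\le q\le a\log_2(\rho/(2h))$, and $\epsilon\le\min\{1,\omega(h^2)/C_0\}$. Then there are points $Z_s\in\mathcal B$, $s\in\{\pm1\}^q$, and rewards $r_\Theta(x)$, $x\in[q]$, satisfying Assumption 1, with $r_{Z_s}(x)=\epsilon s_x$. These rewards are bounded by $\epsilon$ and vanish at distance at least $h$ from $\mathcal B$.*

*Proof.* By comparing volumes, a maximal $2h$-separated subset of $\mathcal B$ has at least $(\rho/(2h))^a\ge2^q$ points. Choose distinct points $Z_s$ from it and set

$$r_\Theta(x)=\epsilon\sum_s s_x\,\chi\big(\|\Theta-Z_s\|_F^2/h^2\big).$$

The supports of the summands have disjoint interiors. The gradient and Hessian norms are therefore at most $C_0\epsilon/h\le L_1$ and $C_0\epsilon/h^2\le L_2$. ∎

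We also use the following special case of Theorem 3.3 of Bartlett et al. (2005), obtained by taking a constant sub-root function. Here $P$ and $P_n$ denote the population mean and the empirical mean of $n$ i.i.d. samples.

**Lemma 4.** *Let $\mathcal G$ be a class of functions with $|g|\le4$ and $Pg^2\le20Pg$ for all $g\in\mathcal G$. Suppose its expected Rademacher complexity is at most $R>0$. For every $t>0$, with probability at least $1-2e^{-t}$,*

$$\sup_{g\in\mathcal G}\max\big\{\tfrac12Pg-P_ng,\ P_ng-2Pg\big\}\le C(R+t/n).$$

## B Proof of Theorem 1

It suffices to prove the bound $c\min\{1,\sqrt{D/n},\mathcal E_j\}$ for each $j$, and then use the model with the largest bound. In each step we use a two-response model with uniform prompts and apply Lemma 2. In Steps 2 and 3 we may assume $b>0$.

**Step 1: The term $\mathcal E_1$.** We choose a coordinate subspace $U$ of dimension $a$ and a partition of the users into groups of size at most $g$. There are three options.

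- $U$ consists of the first $k$ rows, and the groups are singletons. Then $a/g=kd_2$.
- If $k\le N$, $U$ consists of the first column, and there are $k$ balanced groups. Then $a/g\ge kd_1/(2N)$.
- If $k>N$, $U$ consists of the first $\lfloor k/N\rfloor\le d_2$ columns, and the groups are singletons. Again $a/g\ge kd_1/(2N)$.

In each case, assigning one arbitrary element of $U$ to each group gives a stacked matrix of rank at most $k$. Choose an option with $a/g\ge p/4$.

Let $\epsilon=c\min\{1,\mathcal E_1\}$ and $h=\sqrt{C_0\epsilon/L_1}$, with $c$ small. Then $h\le1$, so $\omega(h^2)\ge L_1h^2=C_0\epsilon$. With $y=L_1n/p$,

$$h^{-4}=\frac{L_1^2}{C_0^2\epsilon^2}\ge\frac1{(C_0c)^2}\max\Big\{1,\frac y{\log(2+y)}\Big\}\ge\frac{\sqrt{2+y}}{2(C_0c)^2}.$$

For small $c$, this gives $\log_2(1/(4h))\ge1+\frac18\log_2(2+y)$. Apply Lemma 3 to the ball of radius $1/2$ about zero in $U$, with

$$q=\big\lfloor a\log_2(1/(4h))\big\rfloor\ge\frac a8\log(2+y).$$

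A group with sign vector $s$ receives the parameter $Z_s$. All resulting instances lie in $\mathcal S(k,0)$, and $q/(gn)\ge\mathcal E_1^2/32\ge\epsilon^2$. Lemma 2 gives an expected gap of at least $\epsilon/4$.

**Step 2: The term $\mathcal E_2$.** Let $U$ be the whole space, and use singleton groups. Take

$$\rho=\sqrt b/2,\qquad h=\rho/4,\qquad q=\dim U,\qquad \epsilon=c\min\big\{1,\sqrt{D/n},\omega(b)\big\}.$$

Since $\omega(h^2)\ge\omega(b)/64$, Lemma 3 applies to the ball of radius $\rho$ about zero. The stacked matrix has total energy at most $Nb/4$, so it lies in $\mathcal S(k,b)$. Since $\epsilon^2\le q/n$, Lemma 2 applies.

**Step 3: The term $\mathcal E_3$.** If $\mathcal E_3<n^{-1/2}$, the claim follows from Step 1, because $p\ge1$. Otherwise put

$$\epsilon_0=\min\big\{1,\sqrt{D/n},\mathcal E_3\big\}\ge n^{-1/2},\qquad q=\lceil n\epsilon_0^2/2\rceil,\qquad\epsilon=\epsilon_0/4.$$

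Then $q\le n\epsilon_0^2$ and $q\le\lceil D/2\rceil$. Again let $U$ be the whole space, and use singleton groups. Choose $q$ coordinates $\theta_1,\dots,\theta_q$ of $U$ and set $r_\Theta(x)=\sin(L_1\theta_x)$. Assumption 1 holds because $L_1^2\le L_2$.

A user with signs $s$ has $\theta_x=s_x\arcsin(\epsilon)/L_1$, with all other coordinates zero. Her energy is at most

$$\frac{3q\epsilon^2}{L_1^2}\le\frac{3n\epsilon_0^4}{16L_1^2}\le\frac b4.$$

So the instance lies in $\mathcal S(k,b)$. Since $\epsilon^2\le q/n$, Lemma 2 applies.

**Step 4: Making the instances diverse.** Suppose $N\ge k$, $d_1\ge2k$ and $d_2\ge2$. In each construction, remove the coordinates $(1,1),\dots,(k,1)$ from $U$. At least half of its dimension remains, so only the constants change. Compose the reward with the orthogonal projection onto the new $U$.

Split the users into $k$ balanced classes, using the groups of Step 1 when its second option is chosen. Add $\frac12\mathbf E_{j1}$ to the parameter of each user in class $j$. This leaves the rewards unchanged and the norms at most one.

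In Step 1, the stacked matrix still has only $k$ nonzero rows or at most $k$ distinct nonzero columns. In Steps 2 and 3, it is within squared distance $Nb$ of a rank-$k$ matrix. So it remains in $\mathcal S(k,b)$.

Finally, consider the submatrix formed by the first $k$ rows and each user's first column. Its rows are orthogonal, with squared norms at least $\frac14\lfloor N/k\rfloor\ge N/(8k)$. Singular values cannot increase on passing to a submatrix, so $\nu\ge1/(8k)$. ∎

## C Proof of Theorem 2

Since $\mathrm{Gap}\le2$, we may assume $p\le n$, so that $\eta\le1$. Write

$$\varepsilon=\mathcal E+\sqrt{\frac{\log(1/\delta)}{Nn}},\qquad\rho=\sqrt b+\eta,\qquad f_i^\star=f_{\Theta_i^\star}.$$

Define

$$e_i(\boldsymbol\Theta)=\|\tilde f_{\boldsymbol\Theta,i}-f_i^\star\|_\mu,\qquad \mathrm{err}(\boldsymbol\Theta)=\frac1N\sum_i\|f_{\Theta_i}-f_i^\star\|_\mu.$$

**Step 1: Anchors and linearization error.** Every element of $\mathcal S(k,0)$ is a product $\mathbf B\mathbf W$ with $\mathbf B\in\mathbb R^{d_1\times k}$, $\|\mathbf B\|_{\rm op}\le1$ and $\|\mathbf W\|_F\le\sqrt N$. Cover these two norm balls at relative precision $\eta/4$. The products of the net points cover $\mathcal S(k,0)$ at radius $\eta\sqrt N/2$. No product is that close to two anchors, so

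$$|\mathcal A|\le(9/\eta)^{kd_1+kNd_2}=(9/\eta)^{Np}. \tag{2}$$

Let $\boldsymbol\Theta\in\mathcal S(k,b)$. Projecting it onto its top $k$ left singular vectors gives an element of $\mathcal S(k,0)$ within distance $\sqrt{Nb}$. Its anchor therefore satisfies

$$\frac1N\sum_i\|\Theta_i-A_i\|_F^2\le\rho^2. \tag{3}$$

Taylor's theorem and the gradient bound give $|\tilde f_{\boldsymbol\Theta,i}-f_{\Theta_i}|\le4\omega(\|\Theta_i-A_i\|_F^2)$ pointwise. Clipping cannot increase this error, since $|f_{\Theta_i}|\le2$. The function $\omega$ is increasing, concave and subadditive. By Jensen's inequality,

$$\Big|\frac1N\sum_ie_i(\boldsymbol\Theta)-\mathrm{err}(\boldsymbol\Theta)\Big|\le4\omega(\rho^2)\le8\omega(b)+8L_1\eta\le C\varepsilon. \tag{4}$$

**Step 2: Concentration.** Fix a user $i$, a matrix $A$ in the unit ball, and an integer $m\ge1$. Consider the class of functions

$$g_E(z,o)=\ell(f_{A,E}(z),o)-\ell(f_i^\star(z),o),\qquad\|E\|_F\le m\rho.$$

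By Lemma 1, $|g_E|\le4$ and $Pg_E^2\le\|f_{A,E}-f_i^\star\|_\mu^2\le20Pg_E$. Each $g_E(z,o)$ is a $1$-Lipschitz function of $\langle\nabla f_A(z),E\rangle$, and $\|\nabla f_A(z)\|_F\le2L_1$. By the contraction inequality, the class has Rademacher complexity at most $2L_1m\rho/\sqrt n$.

Let $\xi_i(A,m)$ be the positive part of the supremum in Lemma 4 for this class. That lemma gives

$$\xi_i(A,m)\le C\Big(\frac{L_1m\rho}{\sqrt n}+\frac{X_i(A,m)}n\Big),$$

where $X_i(A,m)\ge0$ depends only on the data of user $i$ and satisfies $\mathbb P(X_i>t)\le2e^{-t}$. In particular, $\mathbb Ee^{X_i/2}\le3$.

There are $\binom{2N}N\le4^N$ tuples of positive integers $(m_i)$ with $\sum_im_i\le2N$. Apply Markov's inequality to $\exp(\frac12\sum_iX_i)$, using independence across users, and take a union bound. With probability at least $1-\delta$, every anchor and every such tuple satisfy

$$\sum_iX_i(A_i,m_i)\le2\big(\log|\mathcal A|+N\log12+\log(1/\delta)\big).$$

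We work on this event from now on.

For $\boldsymbol\Theta\in\mathcal S(k,b)$, take its anchor and set $m_i=\lfloor\|\Theta_i-A_i\|_F/\rho\rfloor+1$. By (3) and Cauchy–Schwarz, $\sum_im_i\le2N$. Write $\xi_i(\boldsymbol\Theta)=\xi_i(A_i,m_i)$. Using (2) and $L_1\eta/\sqrt n=\sqrt p/n\le p/n$, we obtain

$$\frac1N\sum_i\xi_i(\boldsymbol\Theta)\le C\Big(\frac{L_1\rho}{\sqrt n}+\frac{p\log(9/\eta)}n+\frac{\log(1/\delta)}{Nn}\Big)\le C\varepsilon^2. \tag{5}$$

**Step 3: The signed-root comparison.** Let $\hat L_i^\star$ be the empirical loss of $f_i^\star$. By the definition of $\xi_i$ and Lemma 1,

$$\frac{e_i(\boldsymbol\Theta)^2}{40}-\xi_i(\boldsymbol\Theta)\le\hat L_i(\boldsymbol\Theta)-\hat L_i^\star\le\frac{e_i(\boldsymbol\Theta)^2}4+\xi_i(\boldsymbol\Theta).$$

Use the left inequality at $\boldsymbol\Theta$ and the right one at $\boldsymbol\Theta^\star$:

$$\hat L_i(\boldsymbol\Theta)-\hat L_i(\boldsymbol\Theta^\star)\ge\frac{e_i(\boldsymbol\Theta)^2}{40}-\big[\xi_i(\boldsymbol\Theta)+\xi_i(\boldsymbol\Theta^\star)+e_i(\boldsymbol\Theta^\star)^2\big].$$

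The function $\psi$ is increasing, and $\psi(u-v)\ge\sqrt u-2\sqrt v$ for $u,v\ge0$. Indeed, if $u\ge v$ then $\sqrt{u-v}\ge\sqrt u-\sqrt v$. If $u<v$ then $\psi(u-v)\ge-\sqrt v\ge\sqrt u-2\sqrt v$. Therefore

$$T(\boldsymbol\Theta,\boldsymbol\Theta^\star)\ge\frac1{7N}\sum_ie_i(\boldsymbol\Theta)-\frac2N\sum_i\Big(\sqrt{\xi_i(\boldsymbol\Theta)}+\sqrt{\xi_i(\boldsymbol\Theta^\star)}+e_i(\boldsymbol\Theta^\star)\Big).$$

Now apply (4), (5), Jensen's inequality and $\mathrm{err}(\boldsymbol\Theta^\star)=0$. For an absolute constant $C_1$ and all $\boldsymbol\Theta\in\mathcal S(k,b)$,

$$T(\boldsymbol\Theta,\boldsymbol\Theta^\star)\ge\tfrac17\mathrm{err}(\boldsymbol\Theta)-C_1\varepsilon. \tag{6}$$

Set $\zeta=C_1\varepsilon$. Since $T$ is antisymmetric, (6) shows that $\boldsymbol\Theta^\star\in\mathcal R$. It also shows that every $\boldsymbol\Theta\in\mathcal R$ has $\mathrm{err}(\boldsymbol\Theta)\le14\zeta$.

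**Step 4: Pessimism.** Because $\boldsymbol\Theta^\star\in\mathcal R$,

$$V(\hat{\boldsymbol\pi},\boldsymbol\Theta^\star)\ge\inf_{\boldsymbol\Theta\in\mathcal R}V(\hat{\boldsymbol\pi},\boldsymbol\Theta)\ge\inf_{\boldsymbol\Theta\in\mathcal R}V(\boldsymbol\pi_{\rm tar},\boldsymbol\Theta).$$

Hence, by Definition 1,

$$\mathrm{Gap}\le\sup_{\boldsymbol\Theta\in\mathcal R}\big[V(\boldsymbol\pi_{\rm tar},\boldsymbol\Theta^\star)-V(\boldsymbol\pi_{\rm tar},\boldsymbol\Theta)\big]\le14C_r\zeta.$$

For $\delta=\sqrt{p/n}$, both $\sqrt{\log(1/\delta)/(Nn)}$ and the failure contribution $2\delta$ are $O(\mathcal E_1)$. This gives the bound in expectation. ∎

## D Proof of Theorem 3

The model has a region near the origin in which one response is ranked wrongly. Small classes enter this region because they cannot fit the truth. Larger classes enter it because they can fit label noise there.

**Step 1: The instance.** Set

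$$\kappa=10^{-7}C_0^{-2},\qquad\lambda=\sqrt{\kappa/4000},\qquad M=bn,\qquad G=\mathbf I_d/\sqrt d.$$

All users have the parameter $\Theta^\star=\frac12\mathbf E_{12}+\sqrt b\,G$. Then $\boldsymbol\Theta^\star\in\mathcal S(1,b)$ and $\nu\ge1/4$. Let $\phi(\Theta)=\chi(4\|\Theta\|_F^2)$. This function equals $1$ when $\|\Theta\|_F\le1/4$ and vanishes at $\Theta^\star$.

We use a two-response model. Two prompts $\mathsf d$ and $\mathsf f$ have probability $1/3$ each. The *noise prompts* $1,\dots,n$ have probability $1/(3n)$ each. Define

$$r_\Theta(\mathsf d)=\lambda\sqrt b\,\big(1-4\phi(\Theta)\big),\qquad r_\Theta(\mathsf f)=-\frac12+\frac{(1-\phi(\Theta))\big(\sqrt b-\langle G,\Theta\rangle\big)}{12C_0}.$$

The gradient and Hessian norms of $\phi$ are at most $2C_0$ and $4C_0$. So both rewards satisfy Assumption 1, and $r_\Theta(\mathsf f)\le0$ on the unit ball.

The noise rewards are the sum of two families from Lemma 3. Family $j$ acts on the first $q_j$ noise prompts, has height $\beta_j=\kappa M/q_j$, and uses $h=\rho/4$.

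- Family 1 has $q_1=n\le d^2$. Its ball has radius $\rho=\sqrt b/20$ and center zero, in the whole space.
- Family 2 has $q_2=\lceil M/400\rceil$. Its ball has radius $\rho=1/25$ and center $\frac15\mathbf E_{11}$, in the subspace of the first $K_0=\lceil bd/400\rceil$ rows. Note that $q_2\le K_0d$.

Since $\beta_1=\kappa b$ and $\beta_2\le400\kappa$, the conditions of Lemma 3 hold. The two families have disjoint supports, both inside $\{\|\Theta\|_F\le1/4\}$. Thus Assumption 1 holds, and the true noise rewards are zero.

**Step 2: A typical sample.** For one user, let $n_x$ be the number of comparisons at prompt $x$, and let $S_x$ be the sum of $o-\Phi(r_{\Theta^\star}(x))$ over them. With probability at least $1-Ce^{-cM}$, the following hold:

- $n_{\mathsf f}\ge n/6$ and $|S_{\mathsf d}|,|S_{\mathsf f}|\le\lambda\sqrt b\,n$;
- for $j=1,2$, at most $0.39q_j$ comparisons fall on the first $q_j$ noise prompts, and at least $0.26q_j$ of those prompts occur.

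The first item follows from Hoeffding's inequality. For the second, the two means are $q_j/3$ and at least $(1-e^{-1/3})q_j>0.28q_j$. Chernoff bounds apply to both counts, since occupancy indicators are negatively associated (Dubhashi and Ranjan, 1998).

The second item implies that at least $2(0.26q_j)-0.39q_j\ge q_j/8$ of those prompts occur exactly once. Each such prompt has $|S_x|=1/2$.

As $M\ge C\log(2N)$, with probability at least $1/2$ all users satisfy these conditions. The rest of the proof is deterministic on this event.

**Step 3: Likelihood ratios.** Let $\Lambda_i(\Theta)$ be user $i$'s log-likelihood ratio of $\Theta$ to $\Theta^\star$. By Lemma 1, a prompt with reward error $v$ contributes between $S_xv-n_xv^2/8$ and $S_xv-n_xv^2/20$. We obtain the following bounds.

(a) At $\mathsf d$ we have $|v|\le4\lambda\sqrt b$. The contribution is at most $6\lambda^2M$ in absolute value.

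(b) At $\mathsf f$ the contribution is at most $\lambda\sqrt b\,n|v|-nv^2/120\le60\lambda^2M-nv^2/240$. It is zero if $\phi(\Theta)=1$.

(c) The noise prompts contribute at most $\kappa M$ in absolute value, and zero if $\phi(\Theta)<1$. At the center $Z_s$ of family $j$ whose signs agree with those of $(S_x)$, they contribute at least $\beta_jq_j(1/16-\beta_j/8)\ge\kappa M/20$.

Fix $(K,b',B')$ and a likelihood fit $\hat{\boldsymbol\Theta}$. Call user $i$ *trapped* if $\phi(\hat\Theta_i)>1/2$. We claim that at least $1\%$ of the users are trapped.

Suppose not. Then some user has $\|\hat\Theta_i\|_F>1/4$, so $B'>1/4$. Let $v_i$ be user $i$'s reward error at $\mathsf f$. Since $66\lambda^2<0.02\kappa$, the bounds (a)–(c) give

$$\frac1N\sum_i\Lambda_i(\hat\Theta_i)\le0.03\kappa M-\frac n{240N}\sum_iv_i^2. \tag{7}$$

*Case 1: $K\ge K_0$ or $b'\ge b/400$.* If $K\ge K_0$, every assignment of centers of family 2 to the users is feasible. If $b'\ge b/400$, the same holds for family 1. Give each user the center that agrees with her labels. By (a)–(c), the average log-likelihood ratio is at least $(\kappa/20-6\lambda^2)M>0.04\kappa M$. This contradicts (7) and the optimality of the fit.

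*Case 2: $K<K_0$ and $b'<b/400$.* Here $K\le bd/400$. Let $\mathbf P$ project onto the top $K$ left singular vectors of $\hat{\boldsymbol\Theta}$, and put $u_i=\langle G,\hat\Theta_i\rangle$. Since $\|\mathbf PG\|_F=\sqrt{K/d}$,

$$|u_i|\le\sqrt{K/d}+\|(\mathbf I-\mathbf P)\hat\Theta_i\|_F,\qquad\text{so}\qquad\frac1N\sum_iu_i^2\le\frac{2K}d+2b'\le\frac b{100}.$$

Thus at most $4\%$ of the users have $|u_i|>\sqrt b/2$, and at least $95\%$ are untrapped with $|u_i|\le\sqrt b/2$. Each of the latter has $|v_i|\ge\sqrt b/(48C_0)$, and hence $nv_i^2/240\ge18\kappa M$.

The right side of (7) is then below $-16\kappa M$. But $\boldsymbol\Theta=0$ is feasible, and by (a)–(c) its average log-likelihood ratio is at least $-2\kappa M$. This contradiction proves the claim.

**Step 4: The policies.** For a trapped user, the fitted reward is below $-\lambda\sqrt b$ at $\mathsf d$ and is nonpositive at $\mathsf f$. The noise prompts add at most $\beta_jq_j/(3n)=\kappa b/3$ to any fitted value. A policy that follows the fit therefore satisfies

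$$0\le J(\hat\pi_i;r_{\hat\Theta_i})\le-\tfrac13\lambda\sqrt b\,\hat\pi_i(1\mid\mathsf d)+\tfrac13\kappa b.$$

It follows that $\hat\pi_i(1\mid\mathsf d)\le\kappa\sqrt b/\lambda\le1/2$. The true reward at $\mathsf d$ is $+\lambda\sqrt b$, so this user's gap is at least $\lambda\sqrt b/6$. All other gaps are nonnegative. Hence $\mathrm{Gap}\ge\lambda\sqrt b/600$. ∎

## E Proof of Proposition 1

Use a two-response model with prompts uniform on $[d_1]$ and rewards $r_\Theta(x)=\Theta_{x2}$. Let $u=s/\sqrt{d_1}$, with $s$ uniform in $\{\pm1\}^{d_1}$.

For the first claim, give users $i<N$ the parameter $[u,0]$ and user $N$ the parameter $[0,u]$. The stacked matrix has rank one and $\nu=1$. Only user $N$ has nonzero rewards. Lemma 2 applies with $q=d_1$, $g=1$ and $\epsilon=d_1^{-1/2}=\sqrt{d_1/n}$.

For large $d_1$, this example also meets the uniform concentration condition of Liu et al. (2025) at $n=d_1^2$, because with high probability every prompt frequency is within $10\%$ of its mean.

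For the second claim, give every user the parameter $[u,0]$. The data are then independent of $u$. Every unit vector $\hat u$ computed from them has $\mathbb E\langle\hat u,u\rangle^2=1/d_1$, so its expected squared sine error is $1-1/d_1$. ∎
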